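# The Fletcher–Reeves Method Exploits the Spectral Structure of a Barrier Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

Ill-conditioning of the barrier Hessian is the traditional reason for not applying general-purpose methods to barrier subproblems. Linear conjugate gradients can exploit the clustered eigenvalues of this matrix, but the subproblems are not quadratic. We show that the nonlinear conjugate-gradient method of Fletcher and Reeves retains this ability. Suppose that the line-search errors and the relative deviations of the Hessian from a positive definite matrix $H$, summed over the iterations, total $\epsilon\le10^{-4}$. Then the gradient norms are exactly those of linear conjugate gradients on a matrix whose eigenvalues lie within *relative* distance $25\sqrt\epsilon$ of those of $H$. The classical polynomial error bound holds on this enlarged spectrum, up to a factor $1+9\epsilon$. Neither the dimension nor the condition number appears. With exact line searches, local and global bounds for self-concordant functions follow. Near a nondegenerate solution of a possibly nonconvex program, the barrier method with linear extrapolation needs $O(\log(1/\mu))$ Fletcher–Reeves iterations for each sufficiently small barrier parameter $\mu$. The constant is determined by the natural condition numbers of the constrained problem.

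## 1. Introduction

### 1.1. Background

Lootsma [Loot69] and Murray [Mur71] showed that the condition number of the barrier Hessian typically grows like $1/\mu$ along the barrier trajectory. Wright [Wr92] described the structure behind this growth throughout a region near the solution. There are two groups of eigenvalues, whose invariant subspaces approximate the range and null spaces defined by the active constraints. She recovered these subspaces from a Cholesky factorization, and used them to obtain linear systems whose conditioning reflects that of the original problem.

We ask whether a black-box method can benefit from this structure without a factorization, a Hessian, or an estimate of the subspaces. The natural candidate is the method of Fletcher and Reeves [FR64], which stores only a few vectors. On a quadratic it coincides with linear conjugate gradients [HS52], whose error is governed by polynomial approximation on the spectrum.

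The difficulty is to retain this description for other functions. Luenberger [Lue71] showed that suitably restarted conjugate gradients can eliminate the large eigenvalues of a penalty function from the asymptotic rate. Cohen [Coh72] proved $n$-step quadratic convergence with restarts. These asymptotic results do not supply a neighborhood that is uniform in the conditioning. Away from the minimizer, the Fletcher–Reeves method can be very slow [Pow77], [DFST23].

The closest predecessor of our main theorem is Greenbaum's analysis of perturbed linear recurrences [Gre89], which builds on work of Paige [Pai80]. She identified a perturbed computation with an exact one for a larger matrix, whose eigenvalues lie in small intervals about the original ones. We adopt her formulation, and her device of continuing the recurrence beyond its last step. Her intervals have widths proportional to $\|H\|$, however. They resolve the small eigenvalues of a barrier Hessian only if the perturbation is below a power of $\mu$. Each of our intervals has width proportional to *its own eigenvalue*.

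Specially designed gradient methods can also cope with ill-conditioning. Kelner et al. [KMSSVY22] obtain polylogarithmic dependence on the separation of scales for sums of functions on fixed orthogonal subspaces, and Vladu [Vla23] treats barriers by maintaining a dense preconditioner. Our concern is the classical iteration, with no separability assumption.

### 1.2. Notation and assumptions

Given a smooth function $\Phi$ on an open subset of $\mathcal R^n$, let $g_j=\nabla\Phi(x_j)$. The Fletcher–Reeves method is

$$p_0=-g_0,\qquad x_{j+1}=x_j+\alpha_jp_j,\qquad p_{j+1}=-g_{j+1}+\frac{\|g_{j+1}\|^2}{\|g_j\|^2}\,p_j. \tag{1.1}$$

It stops if a gradient vanishes. An *exact line search* takes $\alpha_j$ to be the first positive stationary point of $\Phi(x_j+\alpha p_j)$. A *restart* begins (1.1) afresh at the current point.

Unmarked norms are two-norms, and $\|v\|_H^2=v^THv$. For a positive definite matrix $H$ with eigenvalues $\lambda_i$, define

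$$\Sigma_\eta(H)=\bigcup_i\,[(1-\eta)\lambda_i,(1+\eta)\lambda_i],\qquad 
\mathcal E_k(\Sigma)=\min_{\deg q\le k,\ q(0)=1}\ \max_{\lambda\in\Sigma}|q(\lambda)|.$$

**Definition 1.1.** *(Spectral degree.) $D(H)$ is the least $k$ for which $\mathcal E_k(\Sigma_{1/4}(H))\le\frac12$.*

Multiplying $H$ by a positive scalar does not change $D(H)$. Taking powers of a polynomial gives

$$\mathcal E_k(\Sigma_{1/4}(H))\le2^{-\lfloor k/D\rfloor}\quad\text{for every integer } D\ge D(H). \tag{1.2}$$

### 1.3. Outline of the paper

Section 2 collects preliminary results. Section 3 analyzes a perturbed three-term recurrence by means of a nearly conserved quantity. Section 4 contains the main result (Theorem 4.1), bounds on $D(H)$, and local and global convergence theorems. Section 5 treats nondegenerate nonlinear programs, and then compact convex programs with a self-concordant barrier, for which no nondegeneracy is needed.

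Arithmetic is exact throughout, and we count iterations rather than evaluations within a line search. Theorem 4.1 permits inexact searches; its applications assume exact ones. Our bounds grow exponentially with the number of eigenvalue clusters, so they are not polynomial in $n$ for arbitrary spectra. We make no claim about other conjugate-gradient formulas, or of superiority over methods that use Hessian–vector products.

## 2. Preliminary Results

The first lemma is the spectral theorem for Jacobi matrices; see [Tes00].

**Lemma 2.1.** *Let $\{\beta_i\}_{i\ge0}$ be positive and bounded. Define polynomials by $\pi_{-1}=0$, a constant $\pi_0>0$, and $\zeta\pi_i=\beta_i\pi_{i+1}+\beta_{i-1}\pi_{i-1}$. They are orthonormal with respect to a finite positive measure on the real line. If only $\beta_0,\dots,\beta_{s-1}$ are given, then $\pi_0,\dots,\pi_s$ are orthonormal for a measure supported on the zeros of $\zeta\pi_s-\beta_{s-1}\pi_{s-1}$.*

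The next lemma will be used three times to accumulate errors.

**Lemma 2.2.** *Suppose that vectors $y_{-1},y_0,\dots$ satisfy $\|y_j-\sigma_j\|^2=\|y_{j-1}\|^2+a_j-b_j$ for $j\ge0$, where $a_j,b_j\ge0$. Then*

$$\Big|\Big(\|y_i\|^2+\sum_{j\le i}b_j\Big)^{1/2}-\Big(\|y_{-1}\|^2+\sum_{j\le i}a_j\Big)^{1/2}\Big|\le\sum_{j\le i}\|\sigma_j\|.$$

**Proof.** Call the square roots $s_i$ and $s_i'$. Then $s_i$ is within $\|\sigma_i\|$ of $(s_{i-1}^2+a_i)^{1/2}$, while $s_i'=((s_{i-1}')^2+a_i)^{1/2}$. The map $s\mapsto(s^2+a_i)^{1/2}$ has Lipschitz constant one, so the result follows by induction. □

By a *self-concordant* function we mean a closed convex function with positive definite Hessian on its open domain, satisfying $|\Phi'''(x)[h,h,h]|\le2\|h\|_x^3$. Here $\|\cdot\|_x$ is the norm defined by $\nabla^2\Phi(x)$, and $\|\cdot\|_x^*$ is its dual. The length of a path is $\int\|\dot x\|_x$. The following facts are standard; see Chapter 4 of [Nes04].

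(a) At any two points of a path of length $\ell$, the Hessians agree as quadratic forms to within factors $e^{\pm2\ell}$.

(b) If $r=\|h\|_x<1$, then $x+h$ is in the domain, and the Hessians at $x$ and $x+h$ agree to within factors $(1-r)^{\pm2}$.

(c) If $d=\|\nabla\Phi(x)\|_x^*<1$, then $d-\ln(1+d)\le\Phi(x)-\min\Phi\le-d-\ln(1-d)$.

**Lemma 2.3.** *If $\Phi$ is self-concordant, $\nabla\Phi(y)^T(x-y)=0$, and the segment from $y$ to $x$ has length $\ell$, then $\Phi(x)-\Phi(y)\ge\ell-1+e^{-\ell}$.*

**Proof.** Let $\psi$ be the restriction of $\Phi$ to the segment, $s$ the length measured from $y$, and $\omega=\psi'/\sqrt{\psi''}\ge0$. Self-concordance gives $d\omega/ds\ge1-\omega$. Hence $d\psi/ds=\omega\ge1-e^{-s}$, and we integrate. □

## 3. Properties of a Perturbed Recurrence

Let $H$ be positive definite and $T=H^{1/2}$. Starting with $u_{-1}=0$ and $u_0\ne0$, suppose that

$$u_{i+1}+u_{i-1}=w_iT(u_i+e_i),\qquad w_i=\|u_i\|^{-2},\qquad\|e_i\|\le\delta_i\|u_i\|, \tag{3.1}$$

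for as long as $u_i\ne0$. We assume that $\delta_i=0$ for $i\ge2k$, and that $\delta=\sum_i\delta_i\le1/2500$.

### 3.1. A nearly conserved quantity

Define $v_i\in\mathcal R^{2n}$ as $(u_i,0)$ for even $i$ and $(0,u_i)$ for odd $i$, and embed $e_i$ in the same block as $u_i$. Then

$$v_{i+1}+v_{i-1}=w_i\mathcal T(v_i+e_i),\qquad \mathcal T=\begin{pmatrix}0&T\\T&0\end{pmatrix}. \tag{3.2}$$

Let $\zeta\ne0$ be real or purely imaginary, with $\zeta^2$ not an eigenvalue of $H$. Put $t=|\zeta|$, $R=(H-\zeta^2I)^{-1}$, and

$$G=(\mathcal T-\zeta I)^{-1}=\begin{pmatrix}\zeta R&TR\\TR&\zeta R\end{pmatrix},\qquad
\gamma=\max_i\frac{\lambda_i+t^2}{|\lambda_i-\zeta^2|}\ge1.$$

We use the norm $\|v\|_*=\|(\mathcal T^2+t^2I)^{-1/2}v\|$, in which the two blocks are orthogonal. Diagonalizing $T$ shows that

$$t\|v\|_*\le\|v\|,\qquad\|\mathcal Tv\|_*\le\|v\|,\qquad\|v\|_*\le\sqrt2\,\|Gv\|. \tag{3.3}$$

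If $v$ lies in a single block, we also have

$$\|Gv\|\le\gamma\|v\|_*. \tag{3.4}$$

Define, without complex conjugation,

$$P_i=v_i^TGv_i,\qquad C_i=v_i^TGv_{i+1},\qquad J_i=P_iP_{i+1}-C_i(C_i-1),$$

and let $X_i=t\|v_i\|_*\|v_{i+1}\|_*$. Note that $J_{-1}=0$. The quantity $J_i$ is modeled on the conserved determinants of discrete integrable systems; compare [MV91].

**Lemma 3.1.** *For every $t>0$ and every $i$, $X_i\le\frac35$. If $\zeta$ is real and $\theta=\gamma^2\delta\le\frac1{50}$, then $|J_i|\le3\theta$.*

**Proof.** Multiply (3.2) first by $v_i^TG$ and then by $(v_{i+1}-v_{i-1})^TG$. Since $G\mathcal T=I+\zeta G$ and different blocks are orthogonal,

$$C_i+C_{i-1}-1=w_i\zeta P_i+\xi_i,\qquad P_{i+1}-P_{i-1}=w_i\zeta(C_i-C_{i-1})+\chi_i, \tag{3.5}$$

where

$$\xi_i=w_iv_i^TG\mathcal Te_i,\qquad \chi_i=w_i\zeta(v_{i+1}-v_{i-1})^TGe_i.$$

Both $HR$ and $(H+t^2I)^{1/2}TR$ have norm at most $\gamma$. Therefore

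$$|\xi_i|\le\gamma\delta_i,\qquad|\chi_i|\,\|v_i\|_*\le\gamma\delta_i\sqrt{w_i}\,(X_i+X_{i-1}). \tag{3.6}$$

Also $|P_i|\le\gamma t\|v_i\|_*^2\le\gamma\|v_i\|_*/\sqrt{w_i}$. Substituting (3.5) into the definition of $J_i$ gives

$$J_i-J_{i-1}=P_i\chi_i-\xi_i(C_i-C_{i-1}).$$

With $Y_i=|C_i-\frac12|$, it follows that

$$|J_i-J_{i-1}|\le\gamma^2\delta_i(X_i+X_{i-1})+\gamma\delta_i(Y_i+Y_{i-1}). \tag{3.7}$$

First take $\zeta=t\sqrt{-1}$. Then $\gamma=1$, $C_i$ is real, and $P_i=\zeta\|v_i\|_*^2$, so that $J_i=\frac14-X_i^2-Y_i^2$. Let $s=\max_{j\le i}(X_j^2+Y_j^2)^{1/2}$. Summing (3.7) gives $s^2\le\frac14+2\sqrt2\,\delta s$. Hence $s\le\frac12+2\sqrt2\,\delta\le\frac35$. This proves the first assertion, since $X_i$ depends on $\zeta$ only through $t$.

Now take $\zeta$ real, and let $\bar J=\max_{j\le i}|J_j|$. For $j\le i$,

$$Y_j^2=\tfrac14+P_jP_{j+1}-J_j\le\tfrac14+\gamma^2X_j^2+\bar J\le\gamma^2(0.8+\bar J)^2.$$

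Summing (3.7) gives $\bar J\le\theta(2.8+2\bar J)$, and thus $\bar J\le3\theta$. □

### 3.2. Growth away from the spectrum

We associate with (3.1) the polynomials in $\zeta$ defined by

$$\phi_{-1}=0,\qquad\phi_0=1,\qquad\phi_{i+1}+\phi_{i-1}=w_i\zeta\phi_i. \tag{3.8}$$

Put

$$y_i=G(\phi_iv_{i+1}-\phi_{i+1}v_i),\qquad N_i=\sum_{j=0}^iw_j\phi_j^2.$$

Without perturbations, $\|y_i\|^2=N_i$. The next lemma shows that a lower bound survives when $\zeta^2$ is relatively far from the spectrum. As in [Pai80], the essential quantity is the loss of orthogonality between a new vector and a combination of its predecessors.

**Lemma 3.2.** *If $\zeta\neq0$ is real and $\theta=\gamma^2\delta\le\frac1{50}$, then $\|y_i\|^2\ge\frac14N_i$ for every $i$.*

**Proof.** Equations (3.2) and (3.8) give $y_{-1}=0$ and

$$y_j=y_{j-1}+w_j\phi_jv_j+\rho_j,\qquad\rho_j=w_j\phi_jG\mathcal Te_j. \tag{3.9}$$

Define

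$$l_j=v_j^Ty_{j-1}=P_j\phi_{j-1}-C_{j-1}\phi_j,\qquad
l_j'=v_j^Ty_j-\phi_j=(C_j-1)\phi_j-P_j\phi_{j+1}.$$

From (3.9) we have $l_j'=l_j+\xi_j\phi_j$ and

$$\|y_j-\rho_j\|^2=\|y_{j-1}\|^2+w_j(\phi_j+l_j)^2-w_jl_j^2. \tag{3.10}$$

To bound the $l_j$, we show that they nearly satisfy (3.8). By (3.8) and (3.5),

$$\begin{aligned}
l_{j+1}+l_{j-1}'&=(P_{j+1}-P_{j-1}-w_j\zeta C_j)\phi_j+(C_j+C_{j-1}-1)\phi_{j-1}\\
&=w_j\zeta l_j+\chi_j\phi_j+\xi_j\phi_{j-1}.
\end{aligned}$$

The vectors $z_j=G(l_j'v_{j+1}-l_{j+1}v_j)$ therefore satisfy $z_{-1}=0$ and $z_j=z_{j-1}+w_jl_jv_j+\sigma_j$, where

$$\sigma_j=G\big[w_jl_j\mathcal Te_j+\xi_j(\phi_jv_{j+1}-\phi_{j-1}v_j)-\chi_j\phi_jv_j\big].$$

Direct substitution shows that

$$v_j^Tz_{j-1}=P_jl_{j-1}'-C_{j-1}l_j=-l_j-J_{j-1}\phi_j.$$

Consequently,

$$\|z_j-\sigma_j\|^2=\|z_{j-1}\|^2+w_jJ_{j-1}^2\phi_j^2-w_j(l_j+J_{j-1}\phi_j)^2. \tag{3.11}$$

The sign of the last term is decisive: loss of orthogonality decreases a nonnegative quantity that starts at zero.

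Fix $i$, and write $N=N_i$, $L=\sum_{j\le i}w_jl_j^2$ and $\bar y=\max_{j\le i}\|y_j\|$. By (3.3) and (3.4), $\|\rho_j\|\le\gamma\delta_j\sqrt N$ for $j\le i$. Lemma 2.2 applied to (3.10), together with the triangle inequality, gives

$$\bar y\le(1+\theta)\sqrt N+\sqrt L,\qquad\|y_i\|\ge(1-\theta)\sqrt N-2\sqrt L. \tag{3.12}$$

Orthogonality of the blocks and (3.3) imply that $|\phi_j|\,\|v_{j+1}\|_*\le\sqrt2\|y_j\|$ and $|\phi_{j-1}|\,\|v_j\|_*\le\sqrt2\|y_{j-1}\|$. Using (3.4), (3.6) and Lemma 3.1, we obtain

$$\|\sigma_j\|\le\gamma^2\delta_j\big(\sqrt L+3\bar y+1.2\sqrt N\big).$$

Lemma 2.2 applied to (3.11), with $|J_{j-1}|\le3\theta$, now yields

$$\sqrt L\le6\theta\sqrt N+\sum_{j\le i}\|\sigma_j\|\le\theta(10.2+3\theta)\sqrt N+4\theta\sqrt L.$$

Thus $\sqrt L\le0.23\sqrt N$, and (3.12) gives $\|y_i\|\ge\frac12\sqrt N$. □

### 3.3. An equivalent exact recurrence

**Theorem 3.1.** *Let $\Sigma=\Sigma_{17\sqrt\delta}(H)$. There is a positive measure $\mathsf m$ on $\Sigma$ with orthogonal polynomials $q_j$ such that*

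$$\deg q_j=j,\qquad q_j(0)=1,\qquad\int q_j^2\,d\mathsf m=\|u_{2j}\|^2$$

*whenever $u_{2j}$ is defined. If $u_{2k}$ is defined, then*

$$\|T^{-1}u_{2k}\|\le(1+4\delta)\,\mathcal E_k(\Sigma)\,\|T^{-1}u_0\|. \tag{3.13}$$

**Proof.** Let $\tau_i=u_i^TT^{-1}u_{i+1}$. From (3.1), $|\tau_i+\tau_{i-1}-1|\le\delta_i$. Since $\tau_{-1}=0$, we have $|\tau_{2j}-1|\le\delta$. In particular, the recurrence can terminate only with a zero vector of even index. The vectors $r_j=T^{-1}u_{2j}$ satisfy

$$\|r_{j+1}-w_{2j+1}e_{2j+1}\|^2=\|r_j\|^2-(2\tau_{2j}-1)w_{2j+1}. \tag{3.14}$$

Their norms decrease for $j\ge k$, so the $u_{2j}$ are bounded.

*Construction of the measure.* The polynomials $\pi_i=\sqrt{w_i}\,\phi_i$ satisfy the recurrence of Lemma 2.1 with $\beta_i=\|u_i\|\|u_{i+1}\|$. Taking $t=\|T\|$ in Lemma 3.1 shows that $\beta_i\le2\|T\|$. Let $\mathsf m_0$ be the measure given by Lemma 2.1.

Consider a real $\zeta\ne0$ with $\zeta^2\notin\Sigma$. The inequality $\lambda+\zeta^2\le2\lambda+|\lambda-\zeta^2|$ gives $\gamma\sqrt\delta\le\frac2{17}+\sqrt\delta<1/\sqrt{50}$. Hence Lemma 3.2 applies.

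If the recurrence terminates with $u_{2s}=0$, then $\mathsf m_0$ is supported on the zeros of $\phi_{2s}$. Our $\zeta$ is not one of these, since otherwise $y_{2s-1}=0$, contrary to Lemma 3.2. The origin is not a zero either, since $\phi_{2s}(0)=\pm1$.

If the recurrence does not terminate, then

$$\tfrac14N_i\le\|y_i\|^2\le\|G\|^2\beta_i^2(\pi_i^2+\pi_{i+1}^2)=\|G\|^2\beta_i^2(N_{i+1}-N_{i-1}).$$

Thus $N_i(\zeta)$ grows exponentially. On the other hand, $\sum_i\pi_i^2/(i+1)^2$ is integrable, so $N_i=O(i^2)$ at $\mathsf m_0$-almost every point. The set of $\zeta$ under consideration therefore has measure zero. Integrating $(\sum_{j\le i}\pi_j(0)\pi_j)^2$ shows that the mass at the origin is at most $1/N_i(0)$. This tends to zero, because $\pi_{2j}(0)^2=\|u_{2j}\|^{-2}$ is bounded away from zero.

In both cases, the image $\mathsf m$ of $\mathsf m_0$ under $\lambda=\zeta^2$ is supported on $\Sigma$. The polynomials defined by $q_j(\zeta^2)=(-1)^j\phi_{2j}(\zeta)$ have the stated properties.

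*The error bound.* Put $\mathcal F_j=\int\lambda^{-1}q_j^2\,d\mathsf m$. If $\deg q\le j$ and $q(0)=1$, then $(q-q_j)/\lambda$ is orthogonal to $q_j$, and so

$$\int\lambda^{-1}q^2\,d\mathsf m=\mathcal F_j+\int\lambda^{-1}(q-q_j)^2\,d\mathsf m.$$

It follows that $\mathcal F_j\le\mathcal E_j(\Sigma)^2\mathcal F_0$. Hence $\mathcal F_j$ and $u_{2j}$ tend to zero, or vanish at termination. By (3.8), $q_j-q_{j+1}=\pm w_{2j+1}\zeta\phi_{2j+1}$, so the same identity gives $\mathcal F_j-\mathcal F_{j+1}=w_{2j+1}$. Therefore $\mathcal F_j=\sum_{i\ge j}w_{2i+1}$.

Summing (3.14) over $j\ge k$, where there are no perturbations, gives $\|r_k\|^2\le(1+2\delta)\mathcal F_k$. Applying Lemma 2.2 to all of (3.14), with $\|w_{2j+1}e_{2j+1}\|\le\delta_{2j+1}\sqrt{\mathcal F_0}$, gives

$$\sqrt{(1-2\delta)\mathcal F_0}\le\|r_0\|+\delta\sqrt{\mathcal F_0}.$$

Since $\sqrt{1+2\delta}/(\sqrt{1-2\delta}-\delta)\le1+4\delta$, we obtain (3.13). □

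## 4. Convergence of the Fletcher–Reeves Method

### 4.1. Equivalence with linear conjugate gradients

Let $\Phi$ be twice continuously differentiable near the segments joining the iterates, and let $H$ be any positive definite matrix. Define

$$H_j=\int_0^1\nabla^2\Phi(x_j+s\alpha_jp_j)\,ds,\qquad
h_j=\|H^{-1/2}H_jH^{-1/2}-I\|,\qquad
\vartheta_j=-\frac{g_{j+1}^Tp_j}{\|g_j\|^2}.$$

Thus $h_j$ measures the relative deviation of the Hessian from $H$, and $\vartheta_j$ is the line-search error.

**Theorem 4.1.** *(Relative spectral stability.) Consider $k$ iterations of (1.1) for which*

$$\epsilon=\sum_{j<k}(h_j+|\vartheta_j|)\le10^{-4},$$

*and let $\Sigma=\Sigma_{25\sqrt\epsilon}(H)$. Then:*

1. *There is a positive definite linear system, possibly of larger dimension, whose eigenvalues lie in $\Sigma$ and whose conjugate-gradient residuals have norms $\|g_0\|,\dots,\|g_k\|$.*
2. *It holds that $\|g_k\|_{H^{-1}}\le(1+9\epsilon)\,\mathcal E_k(\Sigma)\,\|g_0\|_{H^{-1}}$.*

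**Proof.** Put $d_j=-p_j/\|g_j\|^2$ and $a_j=\alpha_j\|g_j\|^2$, with $d_{-1}=0$ and $\vartheta_{-1}=0$. Then

$$d_j=d_{j-1}+g_j/\|g_j\|^2,\qquad g_{j+1}=g_j-a_jH_jd_j.$$

Hence $g_j^Td_j=1+\vartheta_{j-1}$, so $d_j\neq0$, and

$$a_jd_j^TH_jd_j=1+\vartheta_{j-1}-\vartheta_j. \tag{4.1}$$

Set $u_{2j}=(-1)^jg_j$ and $u_{2j+1}=(-1)^jTd_j$, and write $H_j=T(I+E_j)T$. Relation (3.1) holds with $e_{2j}=0$ and

$$e_{2j+1}=\big[a_j\|u_{2j+1}\|^2(I+E_j)-I\big]u_{2j+1}.$$

By (4.1), $a_j\|u_{2j+1}\|^2=(1+\vartheta_{j-1}-\vartheta_j)/(1+s)$ for some $|s|\le h_j$. We may therefore take

$$\delta_{2j+1}=\frac{2h_j+(1+h_j)(|\vartheta_{j-1}|+|\vartheta_j|)}{1-h_j}.$$

Continue (3.1) with $e_i=0$ for $i\ge2k$. Then $\delta\le2.01\epsilon$, and Theorem 3.1 gives the second assertion.

By Carathéodory's theorem, some finitely supported positive measure on $\Sigma$ has the same moments as $\mathsf m$ through degree $2k$. Take the diagonal matrix of its support points, and the initial residual whose components are the square roots of its masses. The conjugate-gradient residual polynomials are the orthogonal polynomials of this measure, normalized to equal one at the origin [HS52]. These are $q_0,\dots,q_k$, which proves the first assertion. □

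Since $25\sqrt\epsilon\le\frac14$, the second assertion can always be combined with (1.2).

### 4.2. Clustered eigenvalues

The following construction by products of Chebyshev polynomials is familiar; bounds of this form appear in [KMSSVY22].

**Lemma 4.1.** *Suppose that the eigenvalues of $H$ lie in $r$ positive intervals whose endpoints have ratios $K_1,\dots,K_r$. With $b=\lceil\log_2(2\operatorname{cond}H)\rceil$,*

$$D(H)\le(3b)^{r-1}\prod_{i=1}^r\big\lceil\sqrt{2K_i}\,\big\rceil.$$

*In particular, $D(H)\le2(6b)^{n-1}$ for every $H$.*

**Proof.** We may assume that the intervals lie between the extreme eigenvalues and are ordered by increasing right endpoint. Enlarge each by the factors $\frac34$ and $\frac54$. Let $Q_i$ be the Chebyshev polynomial of degree $n_i=\lceil\sqrt{2K_i}\rceil$ for the $i$th enlarged interval, normalized by $Q_i(0)=1$. Then $|Q_i|\le1/\cosh2<\frac12$ on that interval, and $|Q_i|\le1$ between it and the origin.

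Start with $q=Q_1$. If $q$ has degree $k$ and satisfies $|q|\le\frac12$ on the first $i-1$ enlarged intervals, replace it by $qQ_i^{1+bk}$. On the $i$th interval, each linear factor $1-\lambda/\lambda'$ of $q$ has magnitude at most $2\operatorname{cond}H\le2^b$. The new polynomial is therefore bounded by $\frac12$ on the first $i$ intervals, and its degree is at most $3bn_ik$. The last assertion is the case $r=n$, $K_i=1$. □

For two clusters the logarithm cannot be removed without introducing the dimension. Suppose that $q(0)=1$, $\deg q=k$, and $|q|\le\frac12$ on $\{1\}\cup[\kappa,2\kappa]$. The Chebyshev growth bound gives $|q|\le6^k/2$ on $[0,2\kappa]$, and Markov's inequality then forces $k^26^k\ge\kappa$.

### 4.3. Near a minimizer

Let $\tilde x$ be a local minimizer of $\Phi$, with $H=\nabla^2\Phi(\tilde x)$ positive definite. Assume that, for some $M>0$, $\Phi$ is twice continuously differentiable where $M\|x-\tilde x\|_H\le\frac12$, and that in this region

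$$\|H^{-1/2}\nabla^2\Phi(x)H^{-1/2}-I\|\le M\|x-\tilde x\|_H. \tag{4.2}$$

By fact (b) of Section 2, a self-concordant function satisfies (4.2) with $M=3$, whatever its condition number.

**Theorem 4.2.** *(Local convergence without restarts.) Assume (4.2), let $D\ge D(H)$ be an integer, and suppose that $\|x_0-\tilde x\|_H\le10^{-5}/(MD)$. With exact line searches,*

$$\|x_k-\tilde x\|_H\le2\cdot2^{-\lfloor k/D\rfloor}\|x_0-\tilde x\|_H\quad\text{for all }k.$$

**Proof.** Let $\rho=\|x_0-\tilde x\|_H$. On the ball $\|x-\tilde x\|_H\le2\rho$, the quantities

$$\|x-\tilde x\|_H,\qquad\|\nabla\Phi(x)\|_{H^{-1}},\qquad\big(2(\Phi(x)-\Phi(\tilde x))\big)^{1/2}$$

agree to within a factor $1.001$. In particular, $\Phi>\Phi(x_0)$ on the boundary of the ball. With exact searches, $g_j^Tp_j=-\|g_j\|^2$, and $\Phi$ decreases along every segment. The searches are therefore well defined and remain in the ball. Moreover, the $j$th segment stays within $1.01\|x_j-\tilde x\|_H$ of $\tilde x$.

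If the assertion holds for all $j<k$, then

$$\sum_{j<k}h_j\le2.02M\rho\sum_{j\ge0}2^{-\lfloor j/D\rfloor}=4.04MD\rho<10^{-4}.$$

Theorem 4.1 and (1.2) now give the assertion for $k$. □

Even a single cluster yields the accelerated rate, since $D(H)\le\lceil\sqrt{2\operatorname{cond}H}\,\rceil$.

### 4.4. Arbitrary starting points

**Theorem 4.3.** *(Global convergence with restarts.) Let $\Phi$ be self-concordant with minimizer $\tilde x$, and put $\Delta=\Phi(x_0)-\Phi(\tilde x)$. Let the integer $D$ bound $D(\nabla^2\Phi(x))$ on the set where $\Phi(x)\le\Phi(x_0)$. Use exact line searches, and restart every $D$ iterations. Then, for $0<\varepsilon<1$, the error in $\Phi$ is at most $\varepsilon$ after*

$$O\big(D^4\Delta+D\log(2/\varepsilon)\big)$$

*iterations, with an absolute constant. One may always take $D=2(6b)^{n-1}$ with*

$$b=\big\lceil\log_2(2\operatorname{cond}\nabla^2\Phi(\tilde x))+6(\Delta+1)\big\rceil.$$

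**Proof.** Consider one cycle, with iterates renumbered $x_0,\dots,x_D$, and take $H=\nabla^2\Phi(x_0)$. Suppose that it reduces $\Phi$ by at most $10^{-10}D^{-3}$. By Lemma 2.3, each segment has length $\ell_j\le1$ and reduces $\Phi$ by at least $\ell_j^2/3$. The Cauchy–Schwarz inequality bounds the total length by $\ell\le2\cdot10^{-5}/D$. Fact (a) then gives $\sum h_j\le D(e^{2\ell}-1)<10^{-4}$.

Let $d=\|g_0\|_{H^{-1}}$. Theorem 4.1 gives $\|g_D\|_{H^{-1}}\le0.501d$, and hence $\|g_D\|^*_{x_D}\le0.51d$. Also

$$0.499d\le\|g_D-g_0\|_{H^{-1}}\le1.01\ell,$$

so $d\le10^{-4}$. By fact (c), the error in $\Phi$ was less than one at the start of the cycle, and has been at least halved.

At most $\lceil\log_2(1/\varepsilon)\rceil$ cycles of this kind are needed, and there are at most $10^{10}D^3\Delta$ others.

Finally, Lemma 2.3 shows that each point of the initial sublevel set is joined to $\tilde x$ by a segment of length at most $\Delta+1$. By fact (a), its Hessian has condition number at most $e^{4(\Delta+1)}\operatorname{cond}\nabla^2\Phi(\tilde x)$. The stated choice of $D$ follows from Lemma 4.1. □

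For fixed $n$ and $\Delta$, the number of iterations is thus polylogarithmic in the condition number.

## 5. Application to Barrier Functions

### 5.1. Nondegenerate nonlinear programs

Consider the problem of minimizing $f(x)$ subject to $c_j(x)\ge0$, $j=1,\dots,m$, with barrier function

$$B(x,\mu)=f(x)-\mu\sum_j\ln c_j(x).$$

Convexity is not required. We assume that the functions are three times continuously differentiable near a local solution $x^*$ with multiplier vector $\lambda^*$. As in [Wr92], we also assume that:

(i) the Jacobian $\hat A$ of the $\hat m$ active constraints at $x^*$ has full row rank, with $0<\hat m<n$;

(ii) the diagonal matrix $\hat\Lambda$ of their multipliers is positive definite;

(iii) $Z^TW^*Z$ is positive definite, where $W^*$ is the Hessian of the Lagrangian and $Z$ is an orthonormal basis for the null space of $\hat A$.

The natural condition numbers of the problem are

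$$K_R=\operatorname{cond}(\hat\Lambda\hat A\hat A^T\hat\Lambda),\qquad K_N=\operatorname{cond}(Z^TW^*Z).$$

For small $\mu$, the barrier minimizers $x_\mu$ and the quantities $\mu/c_j(x_\mu)$ are twice continuously differentiable in $\mu$, up to their limits $x^*$ and $\lambda_j^*$ at $\mu=0$ [FM68]. Let $H_\mu=\nabla^2B(x_\mu,\mu)$ and $Q=\hat A^T\hat\Lambda^2\hat A$. As $\mu\to0$, $n-\hat m$ eigenvalues of $H_\mu$ converge to those of $Z^TW^*Z$. The other $\hat m$, multiplied by $\mu$, converge to the positive eigenvalues of $Q$; see [Mur71], and Lemma 3.3 and Theorem 3.3 of [Wr92].

For small $\mu$ the two clusters therefore have endpoint ratios at most $2K_N$ and $2K_R$, and Lemma 4.1 gives

$$D(H_\mu)\le D_\mu=\big\lceil54\sqrt{K_RK_N}\,\log_2(1/\mu)\big\rceil. \tag{5.1}$$

We measure errors in the norm $\|h\|_\mu=(h^TH_\mu h/\mu)^{1/2}$.

**Lemma 5.1.** *There is a constant $M$ such that, for all sufficiently small $\mu$, the function $B(\cdot,\mu)/\mu$ satisfies (4.2) at $x_\mu$. Moreover, $\|h\|_\mu\le3\|h\|_{2\mu}$ for every $h$.*

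**Proof.** Write $\nabla^2B=V+U^TU$, where $V=\nabla^2f-\sum_j(\mu/c_j)\nabla^2c_j$ and the $j$th row of $U$ is $\sqrt\mu\,\nabla c_j^T/c_j$. Let $V_\mu$ and $U_\mu$ denote the values at $x_\mu$. Since $V_\mu$ is bounded and $H_\mu$ is uniformly positive definite,

$$\|v\|+\|U_\mu v\|=O(\|v\|_{H_\mu}) \tag{5.2}$$

uniformly in $v$ and $\mu$.

Let $\|h\|_\mu=\rho$ be below a sufficiently small constant. By (5.2), $\|h\|=O(\rho\sqrt\mu)$ and $\nabla c_j(x_\mu)^Th/c_j(x_\mu)=O(\rho)$. Because $1/c_j(x_\mu)=O(1/\mu)$, Taylor's theorem gives

$$c_j(x_\mu+h)=c_j(x_\mu)(1+O(\rho))>0.$$

At $x_\mu+h$ we consequently have

$$\|V-V_\mu\|=O(\rho),\qquad\|Uv-U_\mu v\|=O(\rho)(\|U_\mu v\|+\|v\|).$$

With (5.2), this proves the estimate in (4.2). Increasing $M$ if necessary ensures that it holds on the whole region required there.

Smoothness of the trajectory gives $V_\mu=W^*+O(\mu)$ and $U_\mu=\mu^{-1/2}U^*+O(\sqrt\mu)$, where $U^{*T}U^*=Q$. For unit vectors $v$, it follows that

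$$\|U_\mu v\|^2\le3\|U_{2\mu}v\|^2+O(\mu),\qquad \|U_{2\mu}v\|^2\ge v^TQv/(4\mu)-O(\mu).$$

Hence

$$v^T(4H_{2\mu}-H_\mu)v\ge v^T\big(3W^*+Q/(4\mu)\big)v-O(\mu).$$

By (iii), the matrix on the right is uniformly positive definite for small $\mu$. Thus $\|h\|_\mu^2\le8\|h\|_{2\mu}^2$. □

The next theorem combines (1.1) with classical extr extrapolation along the trajectory [FM68].

**Theorem 5.1.** *(Cost of a barrier subproblem.) Under the assumptions of this subsection, let $\rho_\mu=10^{-6}/(MD_\mu)$, and use exact line searches. For all sufficiently small $\mu_0$:*

1. *If $\mu\le\mu_0$ and the starting point satisfies $\|x-x_\mu\|_\mu\le10\rho_\mu$, then $k$ iterations of (1.1) on $B(\cdot,\mu)$ multiply this error by at most $2\cdot2^{-\lfloor k/D_\mu\rfloor}$.*
2. *Let $\mu_j=2^{-j}\mu_0$, and suppose that $\|\bar x_j-x_{\mu_j}\|_{\mu_j}\le\rho_{\mu_j}$ for $j=0,1$. For $j\ge2$, obtain $\bar x_j$ by $5D_{\mu_j}$ iterations on $B(\cdot,\mu_j)$, starting from $\frac32\bar x_{j-1}-\frac12\bar x_{j-2}$. Then the same error bound holds for every $j$, all iterates are strictly feasible, and $f(\bar x_j)-f(x^*)=O(\mu_j)$.*

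**Proof.** With exact searches, scaling the function does not alter the iterates. The first assertion thus follows from Theorem 4.2, Lemma 5.1 and (5.1).

For the second, put $\mu=\mu_j$. The vector $\frac32x_{2\mu}-\frac12x_{4\mu}-x_\mu$ is $O(\mu^2)$, so its $\mu$-norm is $O(\mu)$. By induction and Lemma 5.1, the error in the starting point is at most

$$\tfrac92\rho_{2\mu}+\tfrac92\rho_{4\mu}+O(\mu).$$

This is at most $10\rho_\mu$ for small $\mu$, because $D_\mu/D_{4\mu}\to1$ and $\mu D_\mu\to0$. The $5D_\mu$ iterations divide the error by at least $16$, which completes the induction.

Finally, let $h=\bar x_j-x_\mu$. Since $\nabla f(x_\mu)=\sum_i\mu\nabla c_i/c_i$, relation (5.2) shows that both $\nabla f(x_\mu)^Th$ and $\|h\|^2$ are $O(\mu)$. So is $f(x_\mu)-f(x^*)$. □

Each subproblem therefore requires $O(\sqrt{K_RK_N}\log(1/\mu))$ iterations, and the whole sequence down to $\mu$ requires $O(\sqrt{K_RK_N}\log^2(1/\mu))$. These constants are absolute, although $M$ and the threshold on $\mu_0$ depend on the problem. The bound based on $\operatorname{cond}H_\mu$ alone would be of order $\mu^{-1/2}$, even for a quadratic.

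### 5.2. Degenerate convex programs

Now consider minimizing $c^Tx$ over a compact convex set with nonempty interior. Let $F$ be a $\nu$-self-concordant barrier for this set, so that $\|\nabla F(x)\|_x^*\le\sqrt\nu$ with $\nu\ge1$. Let $x_\mu$ minimize $c^Tx/\mu+F(x)$. The error in the objective at $x_\mu$ is at most $\nu\mu$ [Nes04]. We assume neither uniqueness of the solution, nor strict complementarity, nor independence of active constraints.

**Theorem 5.2.** *(Following the trajectory.) Let the integer $D$ bound $D(\nabla^2F(x_\mu))$ for $\bar\mu\le\mu\le\mu_0$, and let the initial point satisfy $\|x-x_{\mu_0}\|_{x_{\mu_0}}\le10^{-6}/D$. Repeatedly divide $\mu$ by $1+10^{-6}/(D\sqrt\nu)$, shortening the last reduction to end at $\bar\mu$. After each reduction, restart (1.1) and perform $3D$ iterations with exact line searches. The final point is strictly feasible, its objective error is at most $2\nu\bar\mu$, and the total number of iterations is*

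$$O\big(\sqrt\nu\,D^2\log(2\mu_0/\bar\mu)\big).$$

*One may always take $D=2(6b)^{n-1}$ with*

$$b=\big\lceil\log_2(2\operatorname{cond}\nabla^2F(x_{\mu_0}))+4\sqrt\nu\log_2(\mu_0/\bar\mu)\big\rceil.$$

**Proof.** Differentiating $c/\mu+\nabla F(x_\mu)=0$ gives

$$\|dx_\mu/d\ln\mu\|_{x_\mu}=\|\nabla F(x_\mu)\|^*_{x_\mu}\le\sqrt\nu.$$

Successive minimizers are thus joined by an arc of length at most $\rho=10^{-6}/D$. By fact (a), a point within $\rho$ of one minimizer is within $3\rho$ of the next, in the respective local norms. Theorem 4.2 applies with $M=3$, and $3D$ iterations reduce the distance to at most $3\rho/4$.

At the end, the objective error is at most $\bar\mu(\nu+\sqrt\nu\rho)$. There are $O(D\sqrt\nu\log(2\mu_0/\bar\mu))$ reductions of $\mu$, which gives the iteration count. Fact (a) also gives

$$\operatorname{cond}\nabla^2F(x_\mu)\le(\mu_0/\mu)^{4\sqrt\nu}\operatorname{cond}\nabla^2F(x_{\mu_0}),$$

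and Lemma 4.1 completes the proof. □

Suppose that, for a fixed problem, each Hessian on the trajectory has its eigenvalues in $r$ intervals with uniformly bounded endpoint ratios. Lemma 4.1 then allows $D=O(\log^{r-1}(1/\bar\mu))$, and the total number of iterations is $O(\log^{2r-1}(1/\bar\mu))$. This hypothesis always holds with $r=n$. Degeneracy may therefore increase the exponent in the bound, but the bound remains polylogarithmic in the accuracy.
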